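# On the Limits of Secure Lossy Computation Over the Two-User Modulo-2 Adder Wiretap Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldenbaum, Boche, and Poor showed that the modulo-2 sum of a doubly symmetric binary source can be computed over the modulo-2 adder wiretap channel in perfect secrecy, with deterministic encoders and no channel advantage. This paper asks how far that result extends when distortion is allowed. We consider two binary sources with a nonconstant sum, deterministic encoders, vanishing total leakage, and an eavesdropper no noisier than the receiver. If the sources are dependent but not doubly symmetric, then no code beats blind guessing, at any rate and for any per-letter distortion measure. For independent sources and the noiseless channel, we determine the distortion-rate function. When both are Bern($a$), $a\le 1/2$, the least bit error rate for the sum is $\min\{2a(1-a),\frac12-2a^2\}$. For dependent doubly symmetric sources, the noiseless channel, and perfect secrecy, skipping samples is the optimal way to trade bit errors for rate. Finally, local randomness removes the first obstruction: with it, the bit error rate tends to zero as the source approaches a doubly symmetric one.

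## I. Introduction

Computation coding [2], [3] lets a receiver decode a function of distributed sources without decoding the sources. Goldenbaum, Boche, and Poor [1] observed that on the modulo-2 adder multiple-access wiretap channel (MAWC) it can also hide the sources at no cost. If the modulo-2 sum $U$ is independent of each source, linear codes attain the computation capacity and reveal nothing about any single source. For two sources, this condition amounts to double symmetry. Other distributions are left as an open problem in [1].

Without a channel advantage, exact computation of $U$ is impossible for those distributions, because the eavesdropper could decode $U$ too. Approximate computation faces no such obstacle. Near a doubly symmetric source there are accurate estimates of $U$ that are independent of each source, so one might expect the result of [1] to degrade gradually.

Our main result (Theorem 4) shows that it does not. Take the source
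$$
P_{S_1S_2}=\begin{pmatrix}0.41&0.10\\0.10&0.39\end{pmatrix}, \tag{1}
$$
and let the eavesdropper be no noisier than the receiver. Deterministic codes with vanishing leakage cannot achieve a bit error rate below $20\%$, which is what always guessing $0$ achieves. With $0.40$ in both diagonal entries, the error rate is zero by [1]. With local randomness, it is below $0.51\%$ for (1) itself.

We also identify every pair of binary sources for which, in this setting, blind guessing of $U$ can be beaten (Theorem 5). Besides the doubly symmetric family there is exactly one other, consisting of independent sources that are not too biased. For the noiseless channel, we find the optimal tradeoff between rate and distortion for independent sources (Theorems 1 and 2) and, under perfect secrecy, for dependent doubly symmetric sources (Theorem 3).

### A. Related Work

The results of [1] were extended to linear functions over linear MAWCs in [4]. Secure computation of sums over multiple-access channels is also studied in [5] and [6]. These works ask for exact recovery. Lossy computation under privacy constraints is treated by Tu and Lai [7], Günlü [8], and Yachongka and Chou [9]. There the terminals have separate links and leakage is measured per symbol, so the transmissions do not mask each other by addition. We know of no earlier distortion bounds for the model of [1].

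Several of our tools are borrowed. Quantizing with a common group code and decoding the sum is due to Krithivasan and Pradhan [10], and we analyze this scheme with the likelihood encoder of Song, Cuff, and Poor [11]. Lemma 1 is an elementary case of the inverse theory of entropic sumsets [12], [13]. Lemma 2 is a case of a majorization theorem of Huczynska, Rakhmonov, and Yip [14]. Theorem 3 reduces arbitrary perfectly secure codes to linear ones and then applies Wu's solution [16] of the Ancheta–Massey problem.

### B. Paper Organization

Section II states the problem. Section III treats independent and doubly symmetric sources on the noiseless channel. Section IV allows noise, proves the main result, and compares deterministic with randomized encoding. Section V lists what remains open. The two lemmas are proved in the Appendix.

### C. Notational Remarks

Logarithms are to base 2, and $H(x)$ is the binary entropy of $x\in[0,1]$. For a signed measure $\xi$ we put $\|\xi\|=\frac12\sum_z|\xi(z)|$. Translation by $x\in\mathbb F_2^n$ is written $\tau_x$, so that $\tau_x^2$ is the identity. We use Pinsker's inequality in the form
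$$
\|P_{XY}-P_XP_Y\|\le\sqrt{I(X;Y)},
$$
together with its conditional version. By Fano's inequality, two distributions on $\mathbb F_2^r$ at distance at most $\epsilon\le1/2$ have entropies differing by at most $H(\epsilon)+\epsilon r$.

## II. System Model and Problem Statement

The pairs $(S_{1i},S_{2i})$, $i=1,\dots,k$, are independent copies of a pair of bits $(S_1,S_2)$. Throughout, $U=S_1\oplus S_2$ is assumed nonconstant, and $\theta=\mathbb P[U=1]$. The source is *doubly symmetric* if $S_1$ is uniform and independent of $U$.

The channel is that of [1] with two terminals:
$$
Y^n=X_1^n\oplus X_2^n\oplus N_Y^n,\qquad Z^n=X_1^n\oplus X_2^n\oplus N_Z^n .
$$
The receiver sees $Y^n$ and the eavesdropper sees $Z^n$. The noise sequences are i.i.d. Bern($p$) and Bern($q$), with $p,q\in[0,1/2]$, and are independent of the sources.

A *distortion measure* is a map $\Delta:\{0,1\}^2\times\hat{\mathcal U}\to[0,1]$ with $\hat{\mathcal U}$ finite. This covers the approximate computation of any function of $(S_1,S_2)$. By *Hamming distortion* we mean $\Delta(s_1,s_2,\hat u)=s_1\oplus s_2\oplus\hat u$ with $\hat u\in\{0,1\}$.

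**Definition 1.** A $(k,n)$ *code* consists of deterministic encoders $X_m^n=\phi_m(S_m^k)$, $m=1,2$, and a decoder $\hat U^k=\psi(Y^n)$. Its distortion and leakage are
$$
D^{(n)}=\frac1k\sum_{i=1}^k\mathbb E\,\Delta(S_{1i},S_{2i},\hat U_i),\qquad L^{(n)}=I(S_1^k;Z^n)+I(S_2^k;Z^n).
$$

The encoders and the leakage are as in [1]. Only the reliability requirement has changed.

**Definition 2.** For $R>0$, the *secrecy distortion-rate function* $D_{\mathsf{sc}}(R)$ is the infimum of $\limsup D^{(n)}$ over all code sequences with $k\to\infty$, $\liminf k/n\ge R$, and $L^{(n)}\to0$. The *distortion floor* is $D_{\min}=\inf_{R>0}D_{\mathsf{sc}}(R)$.

Sending nothing and guessing blindly achieves $D_0=\min_{\hat u}\mathbb E\,\Delta(S_1,S_2,\hat u)$. We ask when $D_{\min}<D_0$, and by how much.

## III. The Noiseless Case

In this section $p=q=0$.

### A. Independent Sources

Let $S_1\sim\mathrm{Bern}(a)$ and $S_2\sim\mathrm{Bern}(b)$ be independent and nonconstant. After relabeling, $0<a\le b\le1/2$. Since the encoders are deterministic,
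$$
L^{(n)}=2H(X_1^n\oplus X_2^n)-H(X_1^n)-H(X_2^n). \tag{2}
$$
This is twice the entropic Ruzsa distance between the channel inputs. Small leakage therefore forces algebraic structure on them.

**Lemma 1.** *Let $X_1,X_2$ be independent with values in $\mathbb F_2^n$, and suppose $I(X_m;X_1\oplus X_2)\le L<12^{-4}$ for $m=1,2$. Then there are a subspace $\mathcal C$ and vectors $c_1,c_2$ such that the law of each $X_m\oplus c_m$ is within $7L^{1/4}$ of the uniform law on $\mathcal C$.*

**Definition 3.** A *test system* is a distribution
$$
P_QP_{S_1}P_{S_2}P_{V_1|S_1Q}P_{V_2|S_2Q}
$$
together with a map $g$. Here $Q$ takes finitely many values and, for some $r$, both $V_1$ and $V_2$ are uniform on $\mathbb F_2^r$ given each value of $Q$. The *cost* of the system is $\max_mI(S_m;V_m|Q)$, and its distortion is $\mathbb E\,\Delta(S_1,S_2,g(Q,V_1\oplus V_2))$. Let $D^*(\kappa)$ be the infimum of the distortion over test systems of cost at most $\kappa$.

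Two test systems can be mixed through $Q$, after padding the shorter $V_m$ with independent uniform bits. Hence $D^*$ is convex and nonincreasing, and it is continuous on $(0,\infty)$.

**Theorem 1.** *Let $p=q=0$ and let the sources be independent with $0<a\le b\le 1/2$. For every distortion measure and every $R>0$,*
$$
D_{\mathsf{sc}}(R)=D^*\bigl(\min\{1/R,\,H(a)\}\bigr).
$$

*Proof.* Put $\kappa=\min\{1/R,H(a)\}$.

*(Achievability).* By continuity, it suffices to achieve the distortion $D$ of a test system of cost less than $\kappa$. Choose $\kappa_1<\kappa_2<\kappa_3<\kappa$ with $\kappa_1$ above that cost, and let $n=\lceil k\kappa_2\rceil$.

- *Code construction.* Independently draw $Q^k$ i.i.d., a uniform matrix $G\in\mathbb F_2^{rk\times n}$, and uniform vectors $c_1,c_2\in\mathbb F_2^{rk}$. Read $v_m(x)=Gx\oplus c_m$ as $k$ symbols from $\mathbb F_2^r$, and define
$$
\tilde P_m(x,s)=2^{-n}\prod_{i=1}^kP_{S_m|V_mQ}\bigl(s_i\,|\,v_{mi}(x),Q_i\bigr).
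$$
- *Encoding.* For each $m$ and each $s\in\{0,1\}^k$, independently draw $\phi_m(s)$ from $\tilde P_m(\cdot|s)$, or uniformly if $\tilde P_m(s)=0$. These draws are part of the code and will be fixed.
- *Decoding.* Put $\hat U_i=g\bigl(Q_i,(GY^n\oplus c_1\oplus c_2)_i\bigr)$.

Fix $m$ and write $P=P_{S_m}^k$. We first compare the marginal $\tilde P_m(s)$ with $P(s)$ by the usual soft-covering argument. Let $\Lambda(x,s)=2^n\tilde P_m(x,s)/P(s)$, so that
$$
\tilde P_m(s)=P(s)\,2^{-n}\sum_x\Lambda(x,s).
$$
Given $Q^k$, the terms of this sum are pairwise independent with mean 1. The pairs $(x,s)$ with $\Lambda>2^{k\kappa_1}$ have exponentially small expected $\tilde P_m$-mass, by the Chernoff bound and $\kappa_1>I(S_m;V_m|Q)$. Once these terms are removed, $2^{-n}\sum_x\Lambda$ has conditional variance at most $2^{k\kappa_1-n}$. Thus the expected distance between the two laws of $s$ is exponentially small in $k$.

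Averaged over the draws of $\phi_1,\phi_2$, the pairs $(X_m^n,S_m^k)$ are independent with laws $P(s)\tilde P_m(x|s)$. By the previous paragraph, these laws are exponentially close to $\tilde P_m$ in expectation. Under $\tilde P_1\tilde P_2$, averaged over $c_1,c_2,Q^k$, each tuple $(Q_i,S_{1i},S_{2i},v_{1i}(X_1^n),v_{2i}(X_2^n))$ has the law of the test system. Hence the expected distortion is $D+o(1)$.

Next consider the law of $X_m^n$ for a fixed code, namely $\sum_sP(s)\mathbf 1\{\phi_m(s)=x\}$. Its mean over the draws of $\phi_m$ is exponentially close to uniform in expectation, because the $x$-marginal of $\tilde P_m$ is uniform. Since $\kappa_3<H(S_m)$, the sequences with $P(s)>2^{-k\kappa_3}$ have exponentially small total probability. For the remaining sequences, the variances sum over $x$ to at most $\sum_sP(s)^2\le2^{-k\kappa_3}$. By Cauchy–Schwarz, they contribute at most $2^{(n-k\kappa_3)/2}$ to the expected deviation from the mean. So the distance $\epsilon_m$ of $X_m^n$ from uniform has exponentially small expectation.

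Some realization of the code therefore satisfies
$$
D^{(n)}+k^2(\epsilon_1+\epsilon_2)\le D+o(1).
$$
For this deterministic code $\epsilon_m=O(k^{-2})$, and (2) gives $L^{(n)}\le\sum_m(n-H(X_m^n))\to0$. Finally, $k/n\to1/\kappa_2>R$.

*(Converse).* Take a code sequence as in Definition 2. For large $k$, apply Lemma 1 and put $\epsilon=7(L^{(n)})^{1/4}$ and $r=\dim\mathcal C$. Using independent auxiliary randomness for $m=1,2$, couple $X_m^n$ to a variable $V_m$ that is uniform on $\mathcal C$ and satisfies $\mathbb P[V_m\ne X_m^n\oplus c_m]\le\epsilon$.

Let $Q$ be uniform on $\{1,\dots,k\}$ and independent of everything else, and let $g(i,z)=\psi_i(z\oplus c_1\oplus c_2)$. Then $(Q,S_{1Q},S_{2Q},V_1,V_2)$ is a test system with distortion at most $D^{(n)}+2\epsilon$. Its cost is at most $r/k$, since
$$
\sum_iI(S_{mi};V_m)\le I(S_m^k;V_m)\le r .
$$
Moreover $r\le n$, and
$$
r\le H(X_1^n)+1+\epsilon r\le kH(a)+1+\epsilon r.
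$$
Hence $\limsup r/k\le\kappa$, and continuity of $D^*$ finishes the proof. ∎

*Remark 1.* Each transmission is the one-time pad of the other. The source with less entropy therefore limits the description of both, and channel uses beyond $H(a)$ per sample do not help.

To evaluate the floor, let $\oplus$ act on $[0,1)$ by adding binary digits without carry. Let $F(t)$ be the Lebesgue measure of $\{x\in[0,a):x\oplus t\in[0,b)\}$, and define
$$
\begin{aligned}
\varrho(x)=\min_{\hat u}\bigl[\,&x\Delta(1,1,\hat u)+(a-x)\Delta(1,0,\hat u)\\
&+(b-x)\Delta(0,1,\hat u)+(1-a-b+x)\Delta(0,0,\hat u)\bigr],\\
D_\infty=\int_0^1&\varrho(F(t))\,dt .
\end{aligned}
$$
This quantity has a direct meaning. Write $S_1=\mathbf 1\{T_1<a\}$ and $S_2=\mathbf 1\{T_2<b\}$, with $T_1,T_2$ independent and uniform on $[0,1)$. Then $D_\infty$ is the least distortion of an observer who sees $T_1\oplus T_2$.

**Theorem 2.** *In the setting of Theorem 1:*

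1. *For every distortion measure, $D^*(\kappa)\ge D_\infty$, with equality if $\kappa\ge H(b)$. In particular, $D_{\min}=D_\infty$ if $a=b$.*
2. *For Hamming distortion,*
$$
D_\infty=\min\{a+b-2ab,\ \tfrac12-2ab\},
$$
*and $D^*(\kappa)=D_\infty$ already for $\kappa\ge H(b)-\frac12H(2b)$.*

The proof needs a rearrangement inequality. Identify $\mathbb F_2^r$ with $\{0,\dots,2^r-1\}$ by binary expansion. For subsets $A,B,C$, let $A^*=\{0,\dots,|A|-1\}$, and let $N(A,B,C)$ count the pairs $(x,y)\in A\times B$ with $x\oplus y\in C$.

**Lemma 2** ([14]). *$N(A,B,C)\le N(A^*,B^*,C^*)$.*

*Proof of Theorem 2. (Converse).* Fix a test system and a value of $Q$. Put $\alpha(v)=\mathbb P[S_1=1|V_1=v]$ and $\beta(v)=\mathbb P[S_2=1|V_2=v]$. The sum $V_1\oplus V_2$ is uniform and independent of each source, and
$$
\mathbb P[S_1=S_2=1\,|\,V_1\oplus V_2=z]=2^{-r}\sum_v\alpha(v)\beta(v\oplus z)=:(\alpha*\beta)(z).
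$$
The best decoder thus has distortion $\mathbb E\varrho(\alpha*\beta)$, where the average is over uniform $z$.

Both $\alpha*\beta$ and $F$ have mean $ab$. Being concave and piecewise linear, $\varrho$ is an affine function minus a nonnegative combination of functions $(x-c)^+$. It is therefore enough to show that, for all real $c$,
$$
\mathbb E(\alpha*\beta-c)^+\le\int_0^1(F(t)-c)^+dt. \tag{3}
$$
Regard $a,b$ as the means of $\alpha,\beta$. Both sides of (3) are then continuous in $\alpha,\beta$, so we may assume that all their values are multiples of $2^{-j}$ for some $j$.

Choose $A,B\subseteq\mathbb F_2^r\times\mathbb F_2^j$ whose fibers over $v$ have densities $\alpha(v)$ and $\beta(v)$. Then $\alpha*\beta$ is the fiber average of $\mathbf 1_A*\mathbf 1_B$. With $\ell=r+j$, Jensen's inequality bounds the left side of (3) by
$$
\mathbb E(\mathbf 1_A*\mathbf 1_B-c)^+=\max_C\bigl[4^{-\ell}N(A,B,C)-c\,2^{-\ell}|C|\bigr].
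$$
By Lemma 2, this does not decrease when $A,B$ are replaced by $A^*,B^*$. It then equals the right side of (3).

*(Achievability).* Let $V_m$ consist of the first $r$ digits of $T_m$. The cost is at most $H(b)$. The function $\alpha*\beta$ is the average of $F$ over dyadic intervals of length $2^{-r}$, which converges to $F$ in $L^1$. This proves part 1.

For Hamming distortion, $\mathbb P[U=1|T_1\oplus T_2=t]=a+b-2F(t)$. If $t\ge1/2$, then $F(t)=0$. If $t<1/2$, then $F(t)\ge\max\{0,a+b-\frac12\}$, so this probability is at most $1/2$. An optimal decision therefore depends only on the first digit of $t$, and
$$
D_\infty=a+b-2ab-\tfrac12(2a+2b-1)^+,
$$
which is the stated minimum. It is attained with $r=1$. The cost of that test system is $H(b)-\frac12H(2b)$, because $x\mapsto H(x)-\frac12H(2x)$ increases on $[0,1/2]$. ∎

*Remark 2.* The floor depends on the channel's arithmetic. For $a=b=1/3$ and Hamming distortion, $D_0=8/18$ and $D_{\min}=5/18$. Now take $V_m$ uniform on $\mathbb Z_3$ with $S_m=\mathbf 1\{V_m=0\}$. The sum $V_1+V_2$ is also independent of each source, and it yields error $4/18$.

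*Remark 3.* The formula in Theorem 1 can be approximated by finite-dimensional problems. The nontrivial Fourier coefficients of $\alpha*\beta$ have absolute sum at most $1/4$. Projecting $V_1,V_2$ onto $r_0$ dimensions that retain the $r_0$ largest coefficients changes $\alpha*\beta$ by at most $1/(4\sqrt{r_0})$ in $L^2$. Since $\varrho$ is 2-Lipschitz, the restriction $r\le r_0$ raises $D^*$ by at most $1/(2\sqrt{r_0})$. As there are two cost constraints, three values of $Q$ suffice.

### B. Doubly Symmetric Sources

Here [1] achieves rate $1/H(\theta)$ with $L^{(n)}=0$. One might hope to gain rate by quantizing, as above. For dependent sources, perfect secrecy rules this out.

**Theorem 3.** *Let $p=q=0$ and let the source be doubly symmetric with $0<\theta<1/2$. Every $(k,n)$ code with $L^{(n)}=0$, linear or not, has Hamming distortion*
$$
D^{(n)}\ge\theta\Bigl(1-\frac{n}{kH(\theta)}\Bigr). \tag{4}
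$$
*The least asymptotic distortion of perfectly secure codes of rate $R$ is $\theta\bigl(1-\frac1{RH(\theta)}\bigr)^+$.*

*Proof. (Achievability).* Apply the code of [1] to $\min\{k,\lfloor(1-\epsilon)n/H(\theta)\rfloor\}$ samples, estimate the other sums by $0$, and let $\epsilon\to0$.

*(Converse).* Wu [16, Th. 1] proved that for every $G\in\mathbb F_2^{n\times k}$, any estimate of $U^k$ from $GU^k$ has bit error rate at least the right side of (4). We reduce to this case.

Let $\rho=1-2\theta$ and $Tf(x)=\mathbb Ef(x\oplus U^k)$. The operator $T$ multiplies each parity of $j$ coordinates by $\rho^j$. Fix a character $\chi$ of $\mathbb F_2^n$, and put $f=\chi\circ\phi_1$, $h=\chi\circ\phi_2$, and $\sigma=\mathbb E\chi(Z^n)$. Perfect secrecy gives $f\cdot Th=h\cdot Tf=\sigma$ pointwise. Since $f$ and $h$ take values $\pm1$,
$$
Th=\sigma f,\qquad Tf=\sigma h,\qquad T^2f=\sigma^2f .
$$
The numbers $\rho^{2j}$ are distinct and nonzero. So $f$ is a combination of parities of a single size $j=j(\chi)$, and $h=\pm f$. As this holds for every $\chi$, the map $\phi_1\oplus\phi_2$ is constant. Absorbing the constant into the decoder, we may assume $\phi_1=\phi_2$.

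Fix $x\in\mathbb F_2^k$. Let $G_x$ have columns $d_i=\phi_1(x)\oplus\phi_1(x\oplus e_i)$, where $e_i$ is the $i$th unit vector. We have $\chi(d_i)=f(x)f(x\oplus e_i)$ and $\sum_if(x\oplus e_i)=(k-2j)f(x)$. Hence exactly $j$ of the numbers $\chi(d_i)$ equal $-1$, and
$$
\mathbb E\chi(G_xU^k)=\rho^j,\qquad\mathbb E\bigl[(-1)^{U_i}\chi(G_xU^k)\bigr]=\rho^{j+\chi(d_i)} .
$$

For the given code, $\mathbb E[\chi(Z^n)|S_1^k=x]=\rho^j$. Let $f_\pm(y)=\frac12(f(y)\pm f(y\oplus e_i))$, so that $f_-$ collects the parities containing coordinate $i$. Then
$$
\mathbb E\bigl[(-1)^{U_i}\chi(Z^n)\,\big|\,S_1^k=x\bigr]=f(x)\bigl(\rho^{j+1}f_+(x)+\rho^{j-1}f_-(x)\bigr)=\rho^{j+\chi(d_i)} .
$$
All Fourier coefficients agree. So for every $i$, the law of $(U_i,Z^n)$ given $S_1^k=x$ is that of $(U_i,G_xU^k)$. Apply Wu's bound to $G_x$ and average over $x$. ∎

*Remark 4.* The bound (4) fails at $\theta=1/2$. Let each terminal send the message bits of the nearest word of the $[15,11]$ Hamming code. Both inputs are uniform and independent, so the leakage is zero. The distortion is $2\cdot\frac1{16}\cdot\frac{15}{16}=\frac{15}{128}<\frac2{15}$.

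## IV. The Noisy Case

We now allow any $q\le p$. Then $Y^n$ can be simulated by adding independent noise to $Z^n$.

### A. Blind Guessing vs. Secure Computation

The main result covers all dependent sources outside the doubly symmetric family. Its bound involves neither $k$ nor $n$.

**Theorem 4.** *Let $q\le p$, and let the sources be dependent and not doubly symmetric, with $U$ nonconstant. Then*
$$
\gamma=|\mathrm{Cov}(S_1,S_2)|\quad\text{and}\quad\eta=\max_m|\mathrm{Cov}(S_m,U)|
$$
*are positive. For every distortion measure, every $(k,n)$ code satisfies*
$$
D^{(n)}\ge D_0-\frac{\sqrt{L^{(n)}}}{3\gamma\eta}.
$$
*In particular, $D_{\mathsf{sc}}(R)=D_0$ for all $R>0$.*

*Proof.* Dependent bits are correlated, so $\gamma>0$. Suppose $\eta=0$, so that $U$ is independent of each source. Conditioning on $U=0$ and on $U=1$ gives $\mathbb P[S_2=1]=\mathbb P[S_1=1]=\mathbb P[S_1=0]$. The source would then be doubly symmetric (cf. [1, Th. 2]). Hence $\eta>0$. Note also that $\gamma,\eta\le1/4$.

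Put $\varepsilon=\sqrt{L^{(n)}}$ and fix a position $i$. Let $W_m$ be $S_m^k$ with position $i$ deleted, and write $\phi_m(w,s)$ for the encoding of $w$ with $s$ inserted at that position. For all $s,t\in\{0,1\}$, let $\mu_{st}$ be the law of
$$
\phi_1(W_1,s)\oplus\phi_2(W_2,t)\oplus N_Z^n,
$$
and let $\mu^w_{st}$ be its conditional law given $W_1=w$. Whenever $(s,t)$ has positive probability, $\mu_{st}$ is the law of $Z^n$ given $(S_{1i},S_{2i})=(s,t)$. We show that the four laws $\mu_{st}$ nearly coincide.

*Step 1: The law $\mu_{st}$ is nearly determined by $s\oplus t$.* Let $\beta_s=\mathbb P[S_2=1|S_1=s]$. Given $(W_1,S_{1i})=(w,s)$, the law of $Z^n$ is
$$
\nu_s^w=(1-\beta_s)\mu^w_{s0}+\beta_s\mu^w_{s1}.
$$
The variable $S_{1i}$ is independent of $W_1$, and $I(S_{1i};Z^n|W_1)\le L^{(n)}$. Pinsker's inequality therefore gives
$$
2\,\mathrm{Var}(S_1)\;\mathbb E\|\nu_1^{W_1}-\nu_0^{W_1}\|\le\varepsilon. \tag{5}
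$$

Let $\tau$ be translation by $\phi_1(w,0)\oplus\phi_1(w,1)$. Because the encoder is deterministic and addition is modulo 2, $\tau$ exchanges $\mu^w_{0t}$ and $\mu^w_{1t}$ for both values of $t$. Consequently,
$$
(1+\tau)(\nu_1^w-\nu_0^w)=(\beta_1-\beta_0)\bigl(\mu^w_{01}+\mu^w_{11}-\mu^w_{00}-\mu^w_{10}\bigr).
$$
The operator $1+\tau$ at most doubles norms, and $|\beta_1-\beta_0|=\gamma/\mathrm{Var}(S_1)$. Taking norms, averaging over $w$, and using (5) yields
$$
\|\mu_{01}+\mu_{11}-\mu_{00}-\mu_{10}\|\le\varepsilon/\gamma .
$$
The same argument at the second terminal yields
$$
\|\mu_{10}+\mu_{11}-\mu_{00}-\mu_{01}\|\le\varepsilon/\gamma .
$$
Adding and subtracting these two signed measures, we obtain $\|\mu_{11}-\mu_{00}\|\le\varepsilon/\gamma$ and $\|\mu_{01}-\mu_{10}\|\le\varepsilon/\gamma$. With $\bar\mu_0=\frac12(\mu_{00}+\mu_{11})$ and $\bar\mu_1=\frac12(\mu_{01}+\mu_{10})$, this reads
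$$
\|\mu_{st}-\bar\mu_{s\oplus t}\|\le\frac{\varepsilon}{2\gamma}\quad\text{for all }s,t. \tag{6}
$$

*Step 2: It hardly depends on $s\oplus t$ either.* Choose $m$ attaining $\eta$, and put $\tilde S=S_m-\mathbb ES_m$. Pinsker's inequality gives
$$
\bigl\|\mathbb E[\tilde S\mu_{S_1S_2}]\bigr\|=\tfrac12\|P_{S_{mi}Z^n}-P_{S_{mi}}P_{Z^n}\|\le\varepsilon/2 .
$$
On the other hand, $\mathbb E[\tilde S\bar\mu_U]=\mathrm{Cov}(S_m,U)(\bar\mu_1-\bar\mu_0)$. By (6) and $\mathbb E|\tilde S|\le1/2$,
$$
\eta\|\bar\mu_1-\bar\mu_0\|\le\frac\varepsilon2+\frac{\varepsilon}{4\gamma}\le\frac{3\varepsilon}{8\gamma}.
$$
Thus, with $\bar\mu=\frac12(\bar\mu_0+\bar\mu_1)$,
$$
\|\mu_{st}-\bar\mu\|\le\frac{\varepsilon}{2\gamma}+\frac{3\varepsilon}{16\gamma\eta}\le\frac{\varepsilon}{3\gamma\eta}\quad\text{for all }s,t. \tag{7}
$$

*Step 3: Distortion.* Adding independent noise does not increase distances. By (7), the law of $(S_{1i},S_{2i},Y^n)$ is therefore within $\varepsilon/(3\gamma\eta)$ of a law with the same source marginal under which $Y^n$ is independent of $(S_{1i},S_{2i})$. Under that law, every decoder has expected distortion at least $D_0$ at position $i$. Since $\Delta$ takes values in $[0,1]$, averaging over $i$ completes the proof. ∎

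We can now say exactly when a secure estimate of the sum is better than a blind guess.

**Theorem 5.** *Let $q\le p<1/2$ and let $U$ be nonconstant. For Hamming distortion, $D_{\min}<D_0$ if and only if at least one of the following holds:*

1. *the source is doubly symmetric, in which case $D_{\min}=0$;*
2. *the sources are independent and $\min_sP_{S_1}(s)+\min_sP_{S_2}(s)>1/2$.*

*Moreover, if $q=0$ and the sources are independent with $0<a\le b\le1/2$, then $D_{\min}=D^*(H(a))$ for every distortion measure.*

*Proof.* Doubly symmetric sources are covered by [1, Th. 4], and all other dependent sources by Theorem 4. It remains to treat independent sources, labeled so that $0\le a\le b\le1/2$.

*(Achievability).* Let $a>0$. Take the codes of Theorem 1 and let both terminals apply the same linear channel code, reliable at a positive rate for crossover probability $p$ [17]. The receiver recovers the noiseless sum with probability tending to one. The eavesdropper sees a noisy function of that sum, so the leakage does not grow. Hence $D_{\min}\le D^*(H(a))$ for every distortion measure.

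For Hamming distortion and $a+b>1/2$, Theorem 2 gives $D^*(1)=\frac12-2ab<D_0$. By convexity, $D^*(\kappa)<D_0$ for every $\kappa>0$.

*(Converse).* If $a+b\le1/2$, then $D_0=\theta$ for Hamming distortion. Using $U_i\le S_{1i}+S_{2i}$ and $I(S_{mi};\hat U_i)\le L^{(n)}$,
$$
\begin{aligned}
\mathbb P[\hat U_i\ne U_i]-\theta&=\mathbb E[\hat U_i(1-2U_i)]\\
&\ge(1-2a-2b)\,\mathbb E\hat U_i-4\sqrt{L^{(n)}}\ \ge\ -4\sqrt{L^{(n)}} .
\end{aligned}
$$
Thus $D_{\min}=D_0$.

Finally, if $q=0$, fixing the most favorable value of $N_Y^n$ turns any code into a code for the noiseless channel with the same leakage and no larger distortion. Theorem 1 then gives $D_{\min}\ge D^*(H(a))$. ∎

### B. Comparison with Randomized Encoding

Local randomness is unnecessary in [1]. Near the doubly symmetric family, it makes the difference between blind guessing and almost exact computation.

Suppose that all $P_{st}=P_{S_1S_2}(s,t)$ are positive, and define
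$$
\zeta=\frac{(P_{01}P_{10})^{-1}-(P_{00}P_{11})^{-1}}{\sum_{s,t}P_{st}^{-1}},\qquad K_{st}=\zeta+\frac{(-1)^{s+t}}{P_{st}},\qquad K^*=\max_{s,t}|K_{st}|.
$$

**Theorem 6.** *Let $p<1/2$, let $q$ be arbitrary, and let the source have full support. Encoders with independent local randomness achieve $L^{(n)}=0$ and asymptotic Hamming distortion*
$$
D_{\mathsf{rand}}=\frac12-\frac{4+\zeta(1-2\theta)}{2K^*}
$$
*at every rate below $(1-H(p))/H\bigl(\frac12-\frac{\zeta}{2K^*}\bigr)$. As the source tends to a doubly symmetric one with $0<\theta<1$, the distortion $D_{\mathsf{rand}}$ tends to $0$ and this rate tends to the capacity $(1-H(p))/H(\theta)$ found in [1].*

*Proof.* The choice of $\zeta$ gives $\det K=0$, and $K\neq0$. Hence $K_{st}/K^*=h_1(s)h_2(t)$ for some $h_1,h_2$ with values in $[-1,1]$. For each sample, terminal $m$ privately draws a bit $V_m$ with $\mathbb E[(-1)^{V_m}|S_m]=h_m(S_m)$. For $V=V_1\oplus V_2$,
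$$
\mathbb E[(-1)^V|S_1=s]=\frac1{K^*}\Bigl(\zeta+\frac{\sum_t(-1)^{s+t}}{P_{S_1}(s)}\Bigr)=\frac\zeta{K^*},
$$
and the same holds given $S_2$. So $V$ is independent of each source. Also,
$$
\mathbb E(-1)^{U\oplus V}=\frac{4+\zeta(1-2\theta)}{K^*},
$$
so $\mathbb P[V\ne U]=D_{\mathsf{rand}}$.

The linear computation code of [2], applied to $V_1^k$ and $V_2^k$, delivers $V^k$ at every rate below $(1-H(p))/H(V)$. The eavesdropper sees a noisy function of $V^k$, so $L^{(n)}=0$.

At a doubly symmetric source, $\zeta=\frac1\theta-\frac1{1-\theta}$ and $K_{st}=(-1)^{s+t}/(\theta(1-\theta))$, so that $V=U$. The last claim follows by continuity. ∎

For the source (1), $\zeta\approx3.7494$ and $K^*\approx6.3135$, which gives $D_{\mathsf{rand}}<0.0051$. Theorem 4 gives $D_{\min}=0.2$ whenever $q\le p$. Randomness extracted from the sources thus cannot stand in for local randomness, however low the rate.

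## V. Conclusion

For two binary sources, deterministic encoders, and no channel advantage, a secure estimate of the modulo-2 sum beats blind guessing only for doubly symmetric sources and for independent sources of limited bias. Allowing distortion therefore extends the result of [1] only to a set of distributions of measure zero. With local randomness, it extends to a neighborhood of every nondegenerate doubly symmetric source.

Several questions remain open. Theorem 3 is proved for perfect secrecy, and we do not know whether it holds for vanishing leakage. The tradeoffs in Theorems 1 and 3 concern the noiseless channel. For independent sources with $a+b>1/2$ and $0<q\le p$, we have not determined the floor in general. Our converses also leave open the weaker requirement $L^{(n)}/n\to0$ and the case of more than two terminals.

## Appendix: Proofs of the Lemmas

### A. Proof of Lemma 1

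Let $\mu_1,\mu_2,\mu$ be the laws of $X_1$, $X_2$, and $X_1\oplus X_2$. Put $\epsilon=\sqrt L$ and $\delta=2\sqrt\epsilon<1/6$. Pinsker's inequality gives
$$
\mathbb E\|\tau_{X_1}\mu_2-\mu\|\le\epsilon,\qquad\mathbb E\|\tau_{X_2}\mu_1-\mu\|\le\epsilon .
$$
Choose $x_1,x_2$ with $\|\tau_{x_1}\mu_2-\mu\|\le\epsilon$ and $\|\tau_{x_2}\mu_1-\mu\|\le\epsilon$.

The function $\omega(x)=\|\tau_x\mu-\mu\|$ is subadditive, and
$$
\omega(x\oplus x_1)\le\|\mu-\tau_x\mu_2\|+\|\tau_{x_1}\mu_2-\mu\|.
$$
Thus $\mathbb E\omega(X_1\oplus x_1)\le2\epsilon$, and likewise $\mathbb E\omega(X_2\oplus x_2)\le2\epsilon$. So $\omega$ has mean at most $4\epsilon$ under $\mu'=\tau_{x_1\oplus x_2}\mu$. By Markov's inequality, $E=\{\omega\le\delta\}$ satisfies $\mu'(E)\ge1-\delta$.

If $\omega(x)<1-2\delta$, then $\mu'(E\oplus x)>\delta$. In that case $E$ meets $E\oplus x$, and so $\omega(x)\le2\delta$. Since $4\delta<1-2\delta$, the set $\mathcal C=\{\omega\le2\delta\}$ is closed under addition and is therefore a subspace.

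The average of $\tau_c\mu'$ over $c\in\mathcal C$ is within $2\delta$ of $\mu'$. It is also within $\delta$ of the uniform law on $\mathcal C$, because $\mu'(\mathcal C)\ge1-\delta$. Each $\mu_m$ is within $\epsilon$ of a translate of $\mu'$, and $3\delta+\epsilon\le7L^{1/4}$. ∎

### B. Proof of Lemma 2

For completeness we give a compression argument in the style of [15]. The case $r\le1$ is immediate. Let $r\ge2$. Among the triples of the given sizes that maximize $N$, take one for which the sum of all elements, as integers, is least. Suppose that one of the three sets contains $y$ but omits some $x<y$.

Choose a linear hyperplane $\mathcal H$ containing $x\oplus y$. The leading digits of its nonzero elements occupy exactly $r-1$ positions. Let $\pi$ be the projection onto these positions. Two elements of a coset of $\mathcal H$ first differ in such a position. Hence the linear map $\pi$ sends each coset onto $\mathbb F_2^{r-1}$ bijectively and preserves order.

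Write $A_0,A_1$ for the parts of $A$ inside and outside $\mathcal H$, and similarly for $B$ and $C$. Then
$$
N(A,B,C)=\sum_{i,j\in\{0,1\}}N(\pi A_i,\pi B_j,\pi C_{i\oplus j}).
$$
Replace each of the six parts by the same number of smallest elements of its coset. By induction on $r$, this does not decrease $N$. It strictly decreases the sum of the elements, because $x$ and $y$ lie in the same coset. This contradiction shows that all three sets are initial segments. ∎
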